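# The Price of State-Based Discounting in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A discount can be attached to transitions or to states. White (2017) converted the first kind into the second by inserting a hypothetical state into each of the $|\mathcal A|n^2$ transitions of an $n$-state Markov decision process, and gave the size of this conversion as a reason to prefer transitions. We ask how many hypothetical states are actually needed, and find that the answer depends on how many tasks share the environment. One task needs at most $n$, and the exact number is a nonnegative rank. Over a wide range of $K$, the worst case for $K$ tasks is $\Theta(n\sqrt{|\mathcal A|2^K})$, with a leading constant that we determine to within 7%. Logarithmically many tasks can force all $|\mathcal A|n^2$ states. We also determine the growth rate when errors are allowed, and the price of preserving the variance of the return.

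## 1 Introduction

An agent often learns many things from one stream of experience. In the Horde architecture, each prediction or control problem has its own reward and discount, while the dynamics are shared (Sutton et al., 2011). These discounts were first taken to be functions of the state (Sutton, 1995). The RL task formalism of White (2017) lets them depend on the whole transition, so that a task can be stated without editing the environment. Discounts that depend on more than the state have since been derived from axioms on preferences (Pitis, 2019; Bowling et al., 2023).

It is less clear how much this generality saves. White (2017, Theorem 2) showed that state-based discounts can imitate transition-based ones with one hypothetical state per transition, and gave a three-state chain in which one such state is necessary. Ma and Yu (2016) similarly turn transitions into states to preserve the distribution of transition-based rewards. Reductions through an absorbing state are smaller (Alur et al., 2021), but they change the dynamics and the stationary distribution. We know of no lower bound beyond the three-state chain.

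In this work, we determine the cost of the conversion. There are two main contributions. First, we give smaller conversions. A single task needs at most one hypothetical state per real state. For $K$ tasks, one might expect to pay for each of the $2^K$ patterns of termination, but the square root of this number suffices. Second, we prove matching lower bounds against arbitrary networks of hypothetical states, including randomized and cyclic ones. The cost stays exponential in $K$, until it reaches the number of transitions, for every error level below one half. Overall, the compactness of transition-based discounting comes from sharing an environment among tasks, or from asking for more than expected returns.

## 2 Problem formulation

Let $(\mathcal S,\mathcal A,\Pr)$ be a finite Markov decision process (MDP) with $n=|\mathcal S|\ge2$ states and $m=n|\mathcal A|$ state-action pairs. We call a pair $i=(s,a)$ a *row* and a next state $j$ a *column*. The discounts of $K$ tasks form a table of vectors $\gamma(i,j)\in[0,1]^K$. Logarithms are to base two, and $\circ$ is the element-wise product.

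An **extension** of the MDP consists of

1. a finite set $\mathcal F$ of hypothetical states, in which actions have no effect and no reward is paid;
2. transition probabilities from every row and every hypothetical state to $\mathcal S\cup\mathcal F$, such that $\mathcal S$ is reached with probability one and the first real state $J$ reached from row $i$ has law $\Pr(i,\cdot)$;
3. state-based discounts $\bar\gamma:\mathcal S\cup\mathcal F\to[0,1]^K$, applied on entering a state.

The expected reward $r(s,a)$ is paid on leaving $s$. The *excursion* from a row is the sequence of states entered, up to and including $J$. Let $\Gamma\in[0,1]^K$ be the product of $\bar\gamma$ along it. The **error** of the extension is

$$\max_{k,\,i}\ \sum_j\Pr(i,j)\,\big|\mathbb E[\Gamma_k\mid i,J=j]-\gamma_k(i,j)\big|.$$

This is the largest change in a Bellman backup of a function bounded by one. An extension with error zero is **exact**.

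Let $F_K$ be the least number of hypothetical states that suffices for an exact extension of every MDP of the given size with any $K$ tasks. It is nondecreasing in $K$, and White's construction gives $F_K\le mn$.

### 2.1 What an exact extension preserves

For one task, let $\mathbf P_{\pi,\gamma}(s,s')=\sum_a\pi(s,a)\Pr(s,a,s')\gamma(s,a,s')$. Call $\pi$ *proper* if this matrix has spectral radius below one.

**Proposition 1.** *In any extension, a stationary distribution restricted to $\mathcal S$ and normalized is stationary for the original MDP. If each task has a proper policy, then the extension is exact if and only if it preserves the values on $\mathcal S$ for all tasks, proper policies and rewards.*

*Proof.* The extended chain watched only on $\mathcal S$ is the original chain, which gives the first claim. Define $\bar{\mathbf P}_{\pi,\gamma}$ with $\mathbb E[\Gamma\mid i,J=j]$ in place of $\gamma(i,j)$. The two value functions are $\sum_t\mathbf P_{\pi,\gamma}^t\mathbf r_\pi$ and $\sum_t\bar{\mathbf P}_{\pi,\gamma}^t\mathbf r_\pi$. They agree for all rewards exactly when the two matrices agree. Both matrices are linear in $\pi$, and the proper policies form a relatively open set. Agreement on that set is therefore agreement for every action. ∎

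### 2.2 A single task as a matrix factorization

A discount can be read as a probability of continuing (Sutton, 1995), and only the mean of a random discount affects values (White, 2017, Appendix A). Combining these ideas with the latent-variable reading of nonnegative factorizations (Cohen and Rothblum, 1993) settles the case $K=1$.

For $\mathbf g\in[0,1]^{\mathcal S}$, define

$$\mathbf Z_{\mathbf g}(i,j)=\Pr(i,j)\,\big(\mathbf g(j)-\gamma(i,j)\big).$$

The nonnegative rank, $\operatorname{rank}_+$, is the least number of nonnegative rank-one matrices that sum to a given matrix.

**Theorem 1.** *For one task, the least number of hypothetical states in an exact extension is*

$$\min\{\operatorname{rank}_+\mathbf Z_{\mathbf g}:\ \mathbf g\in[0,1]^{\mathcal S},\ \mathbf Z_{\mathbf g}\ge0\}.$$

*Computing this number is NP-hard. Its worst case is $F_1=n$.*

*Proof.* Given an exact extension, let $\mathbf g$ be the restriction of $\bar\gamma$ to $\mathcal S$. Then $\Gamma\le\mathbf g(J)$ and

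$$\mathbf Z_{\mathbf g}(i,j)=\mathbb E\big[(\mathbf g(j)-\Gamma)\,1\{J=j\}\mid i\big].$$

Condition on the first state entered. A real state contributes zero. Each hypothetical state contributes a nonnegative matrix of rank at most one.

Conversely, let $\mathbf Z_{\mathbf g}=\sum_f\mathbf x_f\mathbf y_f^\top$ with nonzero, nonnegative factors. Columns with $\mathbf g(j)=0$ vanish, so after rescaling we can write $\mathbf y_f=\mathbf g\circ\beta_f$ for a probability vector $\beta_f$. Give the real states discounts $\mathbf g$, and give state $f$ discount zero and next-state law $\beta_f$. From row $i$, enter $f$ with probability $\mathbf x_f(i)$, and enter $j$ directly with probability $\Pr(i,j)-\sum_f\mathbf x_f(i)\beta_f(j)$. When $\mathbf g(j)>0$, this equals $\Pr(i,j)\gamma(i,j)/\mathbf g(j)$. When $\mathbf g(j)=0$, we take $\beta_f(j)=0$, and $\Pr(i,j)\gamma(i,j)=0$. The extension is therefore exact.

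With $\mathbf g=\mathbf 1$ the nonnegative rank is at most $n$. For equality, take uniform dynamics, with discount zero on self-transitions and one elsewhere. This forces $\mathbf g=\mathbf 1$, and $\mathbf Z_{\mathbf 1}$ has rank $n$.

Finally, scale any nonnegative matrix into $[0,1]$ and pad it with zeros to a square matrix $\mathbf M$ with a zero row. Take one action, uniform dynamics and $\gamma=1-\mathbf M$. Again $\mathbf g=\mathbf 1$ is forced, so the answer is $\operatorname{rank}_+\mathbf M$, which is NP-hard to compute (Vavasis, 2009). ∎

For example, an undiscounted episodic task that restarts from a fixed distribution, with termination decided by the state and action, has $\mathbf Z_{\mathbf 1}$ of rank one. This explains why one hypothetical state is enough for White's chain. Her wall-hitting prediction in the taxi domain terminates on self-transitions, which is the pattern that attains the worst case.

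## 3 Sharing hypothetical states among tasks

With $K$ tasks, we could place a state for each termination pattern in front of each real state. It is cheaper to apply part of the discount after leaving the row, and the rest before entering the column.

**Lemma 1.** *Let $\mathcal U,\mathcal V\subset[0,1]^K$ be finite, and let $q_{ij}$ be any distributions on $\mathcal U\times\mathcal V$. There is an extension with at most $m|\mathcal U\setminus\{\mathbf 1\}|+n|\mathcal V\setminus\{\mathbf 1\}|$ hypothetical states in which, given $(i,j)$, we have $\Gamma=u\circ v$ with $(u,v)\sim q_{ij}$.*

*Proof.* Create states $(i,u)$ with discount $u$ and states $(v,j)$ with discount $v$. Real states have discount $\mathbf 1$. Give the path $i\to(i,u)\to(v,j)\to j$ probability $\Pr(i,j)q_{ij}(u,v)$. This is Markov, because the first state records $i$ and the second records $j$. Hypothetical states with discount $\mathbf 1$ can be bypassed. ∎

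Take $\mathcal U=\{0,1\}^h\times\{1\}^{K-h}$ and $\mathcal V=\{1\}^h\times\{0,1\}^{K-h}$. Every discount vector is the mean of a random vertex of the cube, so

$$F_K\le m(2^h-1)+n(2^{K-h}-1),\qquad 0\le h\le K.\tag{1}$$

The split is the familiar baby-step giant-step device (Shanks, 1971). It is also the standard way to write every subset as a union of two members of a small family (see Füredi and Katona, 2006).

To give a sense of scale, let $n=1024$ and $|\mathcal A|=4$, so that there are 4,194,304 transitions. One task needs at most 1,024 hypothetical states, two need at most 3,072, and ten need at most 125,952. Theorem 2 below shows that 198 tasks can need all 4,194,304.

## 4 Theoretical properties of extensions

We now show that deeper networks cannot substantially improve on Lemma 1. A hypothetical state forgets the row from which it was entered, so the transitions it serves form a rectangle on which the discount factorizes. A random table has no large rectangle of this kind, other than very thin ones. Arguments by counting and by forbidden rectangles are classical for rectifier networks (see Jukna and Sergeev, 2013). There the cost is the number of edges, whereas here edges are free.

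We state the property of random tables in a form that serves all of our bounds. Let $\mathcal Q$ be a set of $Q$ *labels*, with a distinguished label $u_0$. Fix a relation saying when a pair of labels *fits* a value. Let $Y$ be a random value that every fixed pair fits with probability at most $p$, where $1/Q\le p\le1$. Put $\ell=\log(mQ)$.

**Lemma 2.** *Let $\delta\in(0,1]$, $\kappa\le1/2$ and an integer $D\ge2$ satisfy $Q\kappa^D\le p$ and $\mathbb P(\mathrm{Bin}(t,p)\ge\delta t)\le\kappa^t$ for all $t$. Put $B=50\cdot2^D(mp+\ell)$. Some $m\times n$ table of values of $Y$ has both of the following properties.*

- **(T1)** *For all lists $\mathcal U_i,\mathcal V_j\subset\mathcal Q$ of total size at most $t$, the number of entries $(i,j)$ fitted by some pair in $(\mathcal U_i\cup\{u_0\})\times\mathcal V_j$ is at most*
$$\Phi(t)=p\,(t^2/4+mt)+2\sqrt{mnt\ell}.$$
- **(T2)** *For every rectangle $R\times C$ with $|R|,|C|\ge D$ and $|R||C|\ge B$, and all labels $u_i,v_j$, fewer than $\delta|R||C|$ of its entries $(i,j)$ are fitted by $(u_i,v_j)$.*

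The proof is a union bound, given in Appendix A.

### 4.1 Exact bound

**Theorem 2.** *Let $W=\sqrt{mn2^K}=n\sqrt{|\mathcal A|2^K}$.*

*(a) If $2^K\le|\mathcal A|$, then $F_K=n(2^K-1)$.*

*(b) If $2^K\ge|\mathcal A|$, then for an absolute constant $c>0$,*
$$c\,\min\Big\{W,\ \frac{mn}{\log(mn)}\Big\}\ \le\ F_K\ \le\ \frac{3}{\sqrt2}\,W.$$
*If $2^K/|\mathcal A|\to\infty$ and $2^K=o(mn/\log^2(mn))$, then $F_K\ge(2-o(1))W$. If $2^K/|\mathcal A|$ is a power of four, then $F_K\le2W$.*

*(c) If $K\ge9\log(mn)$, then $F_K=mn$.*

*Proof.* **Upper bounds.** For (a), use (1) with $h=0$. For (b), take $h$ nearest to $h^*=\frac12\log(2^K/|\mathcal A|)$. Then (1) is at most $(2^{h-h^*}+2^{h^*-h})W$, with $|h-h^*|\le\frac12$. For (c), use White's construction.

**Setup for the lower bounds.** We use discounts in $\{0,1\}^K$. A variable in $[0,1]$ with mean zero or one is constant. So in an exact extension, every positive-probability excursion from $i$ to $j$ has $\Gamma=\gamma(i,j)$. Raising each positive coordinate of $\bar\gamma$ to one preserves these products, and we assume this has been done.

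For a hypothetical state $f$, let $R_f$ be the set of rows whose excursions can visit $f$. Let $C_f$ be the set of columns at which an excursion through $f$ can end. Any path from a row to $f$ can be joined to any path from $f$ to a column. In particular, $R_f$ can only grow along an excursion.

**Part (a).** Arrange the states in a cycle, with every action moving one step forward. Let the actions at each state carry all vectors $y\in\{0,1\}^K$. The vector $\mathbf 1$ forces $\bar\gamma=\mathbf 1$ on $\mathcal S$. A row with next state $j$ and vector $y\ne\mathbf 1$ must therefore first enter a hypothetical state. That state determines both $j$ and $y$, so there are at least $n(2^K-1)$ hypothetical states.

**Part (b).** By monotonicity in $K$, we may assume $2^K\le mn$. Take uniform dynamics. Apply Lemma 2 with $Y$ uniform on $\mathcal Q=\{0,1\}^K$ and $u_0=\mathbf 1$, where $(u,v)$ fits $y$ if $u\circ v=y$. The parameters are $p=\kappa=2^{-K}$, $\delta=1$ and $D=2$. Use the resulting table as $\gamma$, and consider an exact extension with at most $F_K$ hypothetical states.

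For $i\in R_f$, fix a path from $i$ to $f$ and let $u_{if}$ be its product. For $j\in C_f$, fix a path from $f$ to $j$ and let $v_{fj}$ be its product. Both products include $\bar\gamma(f)$. As the discounts are binary, $u_{if}\circ v_{fj}=\gamma(i,j)$.

Call $f$ *mixed* if $|R_f|,|C_f|\ge2$. By (T2), the rectangle $R_f\times C_f$ of a mixed state has fewer than $B$ entries. Define

$$\mathcal U_i=\{u_{if}:R_f=\{i\}\},\qquad \mathcal V_j=\{\bar\gamma(j)\}\cup\{v_{fj}:|R_f|\ge2,\ C_f=\{j\}\}.$$

Each state contributes at most once, so the total size is at most $t=F_K+n$.

Take an entry $(i,j)$ that lies in no mixed rectangle, and an excursion from $i$ to $j$. Its hypothetical states with $R_f=\{i\}$ form an initial part, and all later ones have $C_f=\{j\}$. Replace the two parts by the fixed paths, keeping the transition between them. This shows that a pair in $(\mathcal U_i\cup\{\mathbf 1\})\times\mathcal V_j$ fits the entry. By (T1),

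$$mn\le\Phi(t)+tB\le\frac{t^2}{4\cdot2^K}+2\sqrt{mnt\ell}+201\,t\,(m2^{-K}+\ell).\tag{2}$$

Hence $t=\Omega(\min\{W,\ n2^K,\ mn/\ell\})$. We have $n2^K\ge W$ and $\ell\le2\log(mn)$, and Theorem 1 gives $t\le2F_K$. This proves the first lower bound.

In the stated limit, $t=O(W)$, so

$$\frac{tm2^{-K}}{mn}=O\Big(\sqrt{|\mathcal A|/2^K}\Big)\to0,\qquad \frac{t\ell}{mn}=O\Big(\ell\sqrt{2^K/(mn)}\Big)\to0.$$

Then (2) gives $t\ge(2-o(1))W$, and $n=o(W)$.

**Part (c).** Take uniform dynamics, and let $T_{ij}$ be the set of tasks with discount zero on $(i,j)$. We choose these sets so that

$$T_{ij}\not\subseteq T_{ij'}\cup T_{i'j}\qquad\text{for all }i'\ne i,\ j'\ne j.\tag{3}$$

This is a cover-free condition (Erdős et al., 1982), and the usual random choice achieves it. Put each task in each set independently with probability $1/3$. Then (3) fails with probability at most $(mn)^2(23/27)^K<1$.

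Fix an excursion from $i$ to $j$, and suppose that none of its hypothetical states has $R_f\times C_f=\{(i,j)\}$. Cut it after its last hypothetical state with $|C_f|\ge2$, or at the start if there is none. The tasks terminated before the cut lie in $T_{ij'}$ for some $j'\ne j$. The first state after the cut is either $j$ or has $|R_f|\ge2$, so it can be reached from some row $i'\ne i$. The tasks terminated after the cut therefore lie in $T_{i'j}$. This contradicts (3), so every entry has a hypothetical state of its own. ∎

### 4.2 Approximation bound

The proof of Theorem 2 looks only at which paths are possible. Once errors are allowed, every state may be reachable from every row with small probability, and that argument fails. We replace it with a randomized cut, chosen by a fixed-point argument.

Suppose that each entry into a state produces an independent *mark*, whose law depends only on that state. Fix a map from finite sequences of marks to labels, sending the empty sequence to $u_0$. Given a table, call an excursion from $i$ to $j$ *good* if, for every split of its marks into an initial part and a nonempty final part, the two labels fit entry $(i,j)$.

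**Lemma 3.** *For $\delta\in(0,\frac12]$ and $b\ge1$, there is $c>0$ with the following property. Suppose $p\le4^{-1/\delta}$ and $Q\le p^{-b}$. Then there is a table such that, if an extension of the uniform dynamics has $N$ hypothetical states and the excursion from a uniformly random row is good with probability at least $2\delta$, then*

$$N+n\ \ge\ c\,\min\big\{n/p,\ \sqrt{mn/p},\ mn/\ell\big\}.$$

*Proof.* Put $\kappa=p^{\delta/2}\le\frac12$ and $D=\lceil2(b+1)/\delta\rceil$. The binomial tail in Lemma 2 is at most $2^tp^{\delta t}\le\kappa^t$, and $Q\kappa^D\le p$. Take the table from that lemma.

For a nonnegative vector $x$, let $\operatorname{clip}(x)$ be its entrywise minimum with its $D$-th largest entry. That entry is taken to be zero if there are fewer than $D$ entries. This map is continuous and changes fewer than $D$ entries. For $\theta\ge0$, the level set $\{\operatorname{clip}(x)>\theta\}$ is either empty or has at least $D$ elements.

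**Part 1: choosing the cut.** Given numbers $z_{if}\in[0,1]$, we flag one state of each excursion. Until a flag has been placed, each arrival at $f$ in an excursion from row $i$ is flagged with probability $z_{if}$. If no hypothetical state is flagged, the final real state is.

Let $\nu_f(i)$ be the expected number of arrivals at $f$, up to and including the flag. It is finite and continuous in $z$, because hypothetical states are transient. By Brouwer's theorem, the map

$$z_{if}\ \mapsto\ \text{the point of }[0,1]\text{ nearest to }\ z_{if}+\big[\operatorname{clip}(\nu_f)(i)-z_{if}\nu_f(i)\big]$$

has a fixed point. The bracket is nonnegative when $z_{if}=0$ and nonpositive when $z_{if}=1$, so it vanishes at the fixed point.

With this $z$, row $i$ is flagged at $f$ with probability $\alpha_f(i)=\operatorname{clip}(\nu_f)(i)$. Row $i$ can pass through $f$ before its flag only if $\nu_f(i)>\alpha_f(i)$, and this holds for fewer than $D$ rows.

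Cut each excursion just before its flagged state. Let $\beta_f$ be the law of the final column starting from $f$, and let $\beta'_f=\operatorname{clip}(\beta_f)$. If the flag is at a hypothetical state $f$ and the column is $j$, declare the excursion *diffuse* with probability $\beta'_f(j)/\beta_f(j)$. Call all other excursions *concentrated*.

**Part 2: diffuse excursions.** Given the row $i$, the flagged state $f$ and the column $j$, the labels of the two parts are independent. Their laws depend only on $(i,f)$ and $(f,j)$, respectively. Fix $f$, and draw independent labels $u_i,v_j$ from these laws. The probability that the excursion is diffuse, good and flagged at $f$ is at most

$$\frac1m\,\mathbb E\sum_{i,j}\alpha_f(i)\,\beta'_f(j)\,1\{(u_i,v_j)\text{ fits }(i,j)\}.$$

Write $\alpha_f$ and $\beta'_f$ as integrals of the indicators of their level sets. By (T2), a product $R\times C$ of two level sets contains at most $\delta|R||C|+B$ fitted entries. The sum is therefore at most

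$$\delta\|\alpha_f\|_1\|\beta'_f\|_1+B\|\alpha_f\|_\infty\|\beta'_f\|_\infty\ \le\ \delta\|\alpha_f\|_1+B/n,$$

where we used $\alpha_f(i)\beta_f(j)\le\Pr(i,j)=1/n$. Each excursion has one flag, so $\sum_f\|\alpha_f\|_1\le m$. Good diffuse excursions thus have probability at most $\delta+NB/(mn)$.

**Part 3: concentrated excursions.** Now condition also on the state $e$ just before the cut, with $e=\varnothing$ if the initial part is empty. The probability of a path is the product of three factors: the initial part, the flagged step from $e$ to $f$, and the final part. So the two labels are independent, with laws depending only on $(i,e)$ and $(f,j)$.

At most $DN$ pairs $(i,e)$ with $e\ne\varnothing$ can occur, by Part 1. At most $DN+n$ pairs $(f,j)$ can occur in a concentrated excursion, counting those with $f=j$. Draw one label independently for each such pair, and put it in $\mathcal U_i$ or $\mathcal V_j$.

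Using the drawn labels in place of the excursion's own labels leaves the probability of a fit unchanged. By (T1), the lists fit at most $\Phi(2DN+n)$ entries, and each entry has total probability $1/(mn)$. Adding the two cases gives

$$2\delta\ \le\ \delta+\frac{NB+\Phi(2DN+n)}{mn}.$$

With $t=N+n$, one of $tmp$, $t\ell$, $pt^2$ and $\sqrt{mnt\ell}$ is therefore at least $c'mn$, where $c'>0$ depends only on $\delta$ and $D$. This gives the claim. ∎

Let $F_{K,\varepsilon}$ be defined like $F_K$, with error at most $\varepsilon$ allowed. Error $\frac12$ is free, since we can set every discount to $\frac12$. Below that level, the cost is governed by the rate-distortion function $1-H(\varepsilon)$ of a fair bit (Shannon, 1959), where $H$ is the binary entropy.

**Theorem 3.** *Fix $0<\varepsilon<\frac12$ and let $\rho=1-H(\varepsilon)$. As $K\to\infty$, uniformly in $n$ and $|\mathcal A|$,*

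$$n+F_{K,\varepsilon}=2^{o(K)}\min\big\{n2^{\rho K},\ \sqrt{mn2^{\rho K}},\ mn\big\}.$$

*Proof.* Lemma 4 in Appendix B gives sets $\mathcal C_h\subset\{0,1\}^h$ of size at most $2^{\rho h+o(h)}$ whose convex hulls approximate the cube within $\varepsilon$ in every coordinate. Use $\mathcal U=\mathcal C_h\times\{1\}^{K-h}$ and $\mathcal V=\{1\}^h\times\mathcal C_{K-h}$ in Lemma 1. Taking $h=0$ gives the first term. The second term is smaller only when $|\mathcal A|<2^{\rho K}$, and then we obtain it by choosing $h$ to balance $m2^{\rho h}$ and $n2^{\rho(K-h)}$. The third term is White's construction.

For the lower bound, fix $\varepsilon'\in(\varepsilon,\frac12)$. Let $Y$ be uniform on $\mathcal Q=\{0,1\}^K$. Say that $(u,v)$ fits $y$ if $u\circ v$ and $y$ differ in at most $\varepsilon'K$ coordinates. By the standard bound on Hamming balls, we may take $p=2^{-K(1-H(\varepsilon'))}$. For large $K$, Lemma 3 applies with $2\delta=1-\varepsilon/\varepsilon'$ and $b=1/(1-H(\varepsilon'))$. Use its table as $\gamma$.

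Given an extension with error at most $\varepsilon$, let the mark at a state $x$ be a random binary vector with mean $\bar\gamma(x)$. Label a sequence by its product. Given $(i,j)$, the product of all the marks differs from $\gamma(i,j)$ in coordinate $k$ with probability $|\mathbb E[\Gamma_k\mid i,J=j]-\gamma_k(i,j)|$. The expected number of differences is thus at most $\varepsilon K$. By Markov's inequality, the excursion is good with probability at least $2\delta$, and the bound of Lemma 3 holds.

It remains to remove $\ell=K+\log m$. If $m\le2^{4K}$, then $\ell\le5K=2^{o(K)}$. Otherwise $\ell\le\frac54\log m$, and $\sqrt{mn2^K}\le mn\cdot m^{-3/8}=O(mn/\ell)$, so the term $mn/\ell$ can be dropped. Letting $\varepsilon'\downarrow\varepsilon$ completes the proof. ∎

### 4.3 Variance of the return

The saving in Theorem 1 comes from making the discount random, which adds noise to the return. For rewards $r(s,a)$, the second moment of the return obeys a Bellman equation with discount $\gamma^2$ (Sobel, 1982). An exact extension changes this equation only by replacing $\gamma^2$ with $\mathbb E[\Gamma^2\mid i,J=j]$. The error of the second-moment backup is therefore

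$$\max_i\ \mathbb E\big[(\Gamma-\gamma(i,J))^2\mid i\big].\tag{4}$$

Let $V_\varepsilon$ be the worst-case number of hypothetical states needed for an exact extension of one task in which (4) is at most $\varepsilon$.

**Theorem 4.** *For $0<\varepsilon\le1$, let $G=\min\{n\,\varepsilon^{-1/2},\ \sqrt{mn}\,\varepsilon^{-1/4}\}$. There are absolute constants $c,C>0$ such that*

$$c\,\min\{G,\ mn/\log(mn)\}\ \le\ n+V_\varepsilon\ \le\ C\,\min\{G,\ mn\}.$$

*Moreover, $V_0=mn-n$.*

*Proof.* For $\varepsilon=0$, set $\bar\gamma(j)=\max_i\gamma(i,j)$. A maximizing row enters $j$ directly, and every other row passes through a state that supplies the missing factor. This uses at most $mn-n$ states. Conversely, take uniform dynamics and discounts whose $mn$ logarithms are linearly independent over $\mathbb Q$. Each must be an integer combination of the logarithms of the nonzero values of $\bar\gamma$. Hence $n+|\mathcal F|\ge mn$.

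For the upper bound with $\varepsilon>0$, use the sets of Lemma 5 in Appendix B, with $hw\ge M=4\varepsilon^{-1/2}$. Round each discount without bias to its two neighbours in the product set. The variance is at most $16/(hw)^2\le\varepsilon$, and Lemma 1 uses at most $m(h-1)+nw$ states. If $M\le|\mathcal A|$, take $h=1$ and $w=\lceil M\rceil$. Otherwise take $h=\lceil\sqrt{M/|\mathcal A|}\rceil$ and $w=\lceil\sqrt{M|\mathcal A|}\rceil$.

For the lower bound, monotonicity lets us assume $\varepsilon\ge(mn)^{-2}$. Put $L=\lfloor\varepsilon^{-1/2}/12\rfloor$. If $L<1280$, then $G=O(n)$ and there is nothing to prove. Otherwise let $Y$ be uniform on $\{0,\dots,L-1\}$, let $\mathcal Q=\{0,\dots,L\}$, and say that $(u,v)$ fits $y$ if $|u+v-y|\le2$. Apply Lemma 3 with $p=5/L$, $\delta=\frac14$ and $b=2$. From its table $(Y_{ij})$, define $\gamma(i,j)=2^{-Y_{ij}/L}$.

The mark at a state is its discount. A sequence with product $g$ has label $\min\{L,\lfloor-L\log g\rfloor\}$. By (4), with probability at least $\frac34$ we have $|\Gamma-\gamma(i,J)|\le2\sqrt\varepsilon$. On this event $\Gamma\ge\frac14$, and

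$$|-L\log\Gamma-Y_{iJ}|\le12L\sqrt\varepsilon\le1.$$

So neither label is truncated, and the two floors together lose less than two. The excursion is therefore good. Since $\ell=O(\log(mn))$, Lemma 3 gives the result. ∎

## 5 Discussion and conclusion

We have measured the cost of moving discounts from transitions to states. The technical results are 1) an exact formula for one task; 2) a square-root law for many tasks, with the exact answer at both extremes; 3) the exponent of that law at every error level; and 4) a fourth-root law for preserving variance. For the expected return of a single task, the conversion at most doubles the state space. For a horde of logarithmic size, White's construction cannot be improved by even one state in the worst case.

Some gaps remain. Theorems 2 and 4 lose a logarithmic factor as the cost approaches $mn$. When $2^K/|\mathcal A|$ is not a power of four, we place the leading constant only between $2$ and $3/\sqrt2$. The hard instances for the square-root law are random tables with dense dynamics, and structured tasks may cost much less. Finally, we have counted states, and have not studied how the smaller extensions affect the speed of learning.

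## A Proof of Lemma 2

Fill the table with independent copies of $Y$. We show that each property fails with probability less than $\frac12$.

**Property (T1).** There are at most $((m+n)Q)^t\le4^{t\ell}$ systems of lists of total size $t\ge1$. For a fixed system, the entries are fitted independently. The expected number fitted is at most

$$p\sum_{i,j}(|\mathcal U_i|+1)|\mathcal V_j|\le p\,(t^2/4+mt).$$

By Hoeffding's inequality, an excess of $2\sqrt{mnt\ell}$ has probability at most $e^{-8t\ell}$. Finally, $\sum_{t\ge1}(4e^{-8})^{t\ell}<\frac12$, and $\Phi$ is increasing.

**Property (T2).** Consider side lengths $x\ge y\ge D$ with $xy\ge B$. Counting both orientations, a violation has probability at most

$$P_{xy}=2\binom mx\binom myQ^{x+y}\kappa^{xy}.$$

*Case 1: $x\ge4\ell$.* Here $\binom myQ^y\le2^{y\ell}\le2^{xy/4}$. Since $Q\kappa^y\le p2^{D-y}$ and $1/x\le y/B$,

$$\binom mxQ^x\kappa^{xy}\le\Big(\frac{e\,mp\,2^{D}\,y2^{-y}}{B}\Big)^x\le\Big(\frac{e}{50}\,y2^{-y}\Big)^x\le2^{-xy/2}.$$

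Thus $P_{xy}\le2\cdot2^{-xy/4}$.

*Case 2: $x<4\ell$.* Here $y\ge B/x\ge12D$. We also have $m\le Q^2$. Otherwise $mp>\sqrt m$ and $\ell<\frac32\log m$, which would give

$$200\sqrt m<B\le x^2<36\log^2m.$$

This is impossible, because $\log^2m<5\sqrt m$ for all $m\ge1$. Using $Q\le\kappa^{-D}$,

$$P_{xy}\le2Q^{6x}\kappa^{xy}\le2\kappa^{x(y-6D)}\le2\cdot2^{-xy/2}.$$

At most $t$ pairs $(x,y)$ have product $t$, and $B\ge200$. The total failure probability is at most $\sum_{t\ge200}2t\,2^{-t/4}<\frac12$. ∎

## B Lemmas for rounding discounts

**Lemma 4.** *For fixed $0<\varepsilon<\frac12$, there are sets $\mathcal C_h\subset\{0,1\}^h$ of size at most $2^{h(1-H(\varepsilon))+o(h)}$ such that every point of $[0,1]^h$ is within maximum-norm distance $\varepsilon$ of the convex hull of $\mathcal C_h$.*

*Proof.* By convexity, it suffices to approximate the vertices. Fix $0<\varepsilon'<\varepsilon$, put $d=\lfloor\varepsilon'h\rfloor$, and sample $\lceil h^22^h/\binom hd\rceil$ vertices independently and uniformly.

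Fix a vertex $x$. Except with probability $e^{-h^2/8}$, at least $h^2/2$ samples lie at Hamming distance exactly $d$ from $x$. Given their number, these samples are independent and uniform on that sphere. Each differs from $x$ in a given coordinate with probability $d/h\le\varepsilon'$. By Hoeffding's inequality, their average is within $\varepsilon$ of $x$, except with probability $he^{-h^2(\varepsilon-\varepsilon')^2}$.

For large $h$, a union bound covers all $2^h$ vertices. For small $h$, use the whole cube. The size is $2^{h(1-H(\varepsilon'))+O(\log h)}$, and $\varepsilon'$ can be taken arbitrarily close to $\varepsilon$. ∎

**Lemma 5.** *For integers $h,w\ge1$, there are sets $\mathcal U,\mathcal V\subset[0,1]$, both containing $1$, with $|\mathcal U|\le h$ and $|\mathcal V|=w+1$, whose product set contains $0$ and has gaps of length at most $8/(hw)$.*

*Proof.* Let $x(y)=y/(w(1-y))$ for $0\le y<1$, so that $x'(y)=(1+wx)^2/w$. Set

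$$\mathcal V=\{(k/w)^2:0\le k\le w\},\qquad \mathcal U=\{(1-x(l/h))^2:\ 0\le l<h,\ x(l/h)\le1\}.$$

Fix $k\ge1$. As $x(y)$ runs over $[0,1/k]$, the function $\phi(y)=(k/w)^2(1-x(y))^2$ runs from $(k/w)^2$ down to $((k-1)/w)^2$. On this range,

$$|\phi'(y)|\le\frac2w\Big(\frac kw\Big)^2\Big(1+\frac wk\Big)^2\le\frac8w.$$

The product set contains both endpoint values, and every $\phi(l/h)$ between them. Consecutive arguments differ by at most $1/h$, so consecutive values differ by at most $8/(hw)$. ∎
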